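# Sampled Vertex Ordering and the Broadcast Cost of Distance Optimal Multi-agent Formation Path Planning

Claude

*Autonomous unpublished manuscript*

*Abstract*— Distance optimal paths for $n$ indistinguishable agents can be scheduled locally once every agent has been given its goal, but choosing the goals takes global information. We determine how much. Suppose that the agents know the goal formation, their own positions, and the graph, which has $V$ vertices with $4n\le V\le 2^n$. A planner who sees all positions makes one broadcast. With $\Lambda=\log(V/n)$, we show that $n\log\Lambda\pm O(n)$ bits are necessary and sufficient for distance optimality in the worst case. Given shared random bits, a polynomial time algorithm that reveals a small sample of the induced vertex ordering uses $n\log\log V+O(n)$ bits with probability at least $1/2$. Bounded range communication among the moving agents does not reduce the leading term, and the same leading term is needed on planar grids with holes. For assignments within a fixed factor $\rho\in(1,3)$ of optimal, chosen without communication among the agents, the cost is $(\frac{3-\rho}{2}+o(1))\,n\log\log\Lambda$ bits as $\Lambda\to\infty$. At $\rho=3$ it is $O(n)$.

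## I. INTRODUCTION

Consider moving $n$ indistinguishable agents on a connected graph into a goal formation, along paths of minimum total length. Yu and LaValle [2] gave a centralized algorithm for this task. Yu [1] then showed that the optimal paths induce an ordering of the vertices, and used it to let the agents schedule themselves by local communication. One step remains centralized: somebody must tell each agent where to go. It is remarked in [1] that some global communication is unavoidable, but the amount is not examined. Listing the goals takes about $\log n$ bits per agent, and so, in general, does listing the values of the ordering.

In this paper, we show that exponentially fewer bits per agent suffice on graphs of polynomial size, and we find the right number. The planner reveals the vertex ordering at only about $n/\log V$ random agents. From these values each agent ranks the goals, and its own goal has average rank $O(\log V)$. Sending the ranks takes $\log\log V+O(1)$ bits per agent. More precisely, for $4n\le V\le 2^n$ the worst case cost is $\log\log(V/n)\pm O(1)$ bits per agent. The lower bound survives bounded range communication and goal switching, and its leading term already appears on grids with holes. Trees need only $O(1)$ bits per agent. We also determine what approximation saves when goals are chosen from the broadcast alone. Every fixed ratio in $(1,3)$ replaces the double logarithm by a triple logarithm, with an explicit constant, and ratio 3 needs only $O(1)$ bits per agent.

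The broadcast model is the *coordination complexity* of Cummings et al. [4], which is the closest earlier work. For approximate maximum bipartite matching they prove an $\Omega(n)$ lower bound. They also give a protocol that broadcasts regularized dual prices, at a logarithmic number of bits per type of good. It helps when many agents share few types, whereas here all $n$ goals are different. Related questions for stable matchings are settled up to logarithmic factors in [5]. For exact minimum cost assignment we know of no earlier upper bound better than listing the goals or the start vertices. Local goal switching, as in [1], [3], also starts from an assignment supplied to the agents.

A second relative is monotone minimal perfect hashing, in which each of $n$ keys from an ordered universe of size $u$ must recover its rank. This is an assignment problem on a line with a strictly convex cost. It takes $\Theta(n\log\log\log u)$ bits over most of the range of $u$ [6], [7]. Our results show that general assignment problems cost just one logarithm more.

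Several of our techniques are borrowed. Counting the constraints that beat a random sample is due to Clarkson [8], and Section IV adapts the exchangeability argument of learning theory [9]. Section VI uses the nearest goal reduction from online matching [10], memoryless random shifts [11], and fingerprints in the style of [12].

Section II states the problem, and Section III gives the algorithm. Section IV sharpens the upper bound for dense formations. Section V proves the lower bounds, Section VI treats approximation, and Section VII concludes.

## II. FORMATION PATH PLANNING WITH A SINGLE BROADCAST

Let $G$ be a connected graph with unit edge lengths and at most $V$ vertices, and let $X$ be a set of $n$ goal vertices. The agents $a\in A=\{1,\dots,n\}$ start at distinct vertices $s_a\notin X$. An *assignment* is a bijection $\sigma:A\to X$. Its cost is $\sum_a dist(s_a,\sigma(a))$, and OPT is the least cost. Logarithms are to base 2, and throughout

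$$4n\le V\le 2^n,\qquad \Lambda=\log(V/n),\qquad\text{so that } 2\le\Lambda\le n .$$

**Problem 1 (Formation Broadcast)** *Everyone knows $G$ and $X$. A planner sees $s_1,\dots,s_n$ and broadcasts one message. Each agent $a$ then outputs a goal that depends only on $a$, $s_a$, and the message. For every start formation, the outputs must form an assignment of cost at most $\rho\cdot\mathrm{OPT}$.*

Let $B_\rho(n,V)$ be the least number of bits that suffices for every such $G$ and $X$. When $\rho=1$, each agent may take any shortest path to its goal. The resulting paths have Properties 2–4 of [1], so they are a valid input to the distributed schedule given there.

The names $1,\dots,n$ are only a convenience. Nameless agents can obtain names from a minimal perfect hash function of their start vertices, which adds $O(n+\log\log V)=O(n)$ bits [13]. Our lower bounds allow names.

For an example, take three goals. Let agent 1 be adjacent to all of them, agent 2 to two of them, and agent 3 to one of those two. There are six such formations, and each has a unique optimal assignment. Agent 1 can have the same start vertex in all six, yet it must take the goal that the others cannot use. Section V shows that the six formations need six different messages.

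We often let the planner and the agents share random bits. A *random scheme with $B$ bits* is one in which, for each start formation, a message of at most $B$ bits produces the required assignment with probability at least $1/2$. The following is Newman's argument [14].

**Lemma 2** *A random scheme with $B$ bits yields a deterministic scheme with $B+O(\log n)$ bits.*

PROOF. Draw $\lceil n\log V\rceil+1$ independent random strings. There are at most $V^n$ formations, so with positive probability each formation is served by one of the strings. Fix such a list and add the index of a good string to the message. □

We also use duality for the assignment problem [15]. If $\sigma$ is optimal for a cost matrix $c$, then there are numbers $d(a)$ and $d(t)$, integral when $c$ is, with

$$d(t)\le d(a)+c(a,t),\qquad\text{with equality if } t=\sigma(a). \tag{1}$$

For $c(a,t)=dist(s_a,t)$, the function $v\mapsto\min_a[d(a)+dist(s_a,v)]$ increases by one along every edge of every optimal path. It is therefore the vertex ordering of [1], with the additive constants of the path clusters chosen consistently. We call any solution of (1) an *ordering*.

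## III. A BROADCAST ALGORITHM BASED ON A SAMPLED VERTEX ORDERING

We first remove ties. Let $K=4n^2$, and let $\xi(a,t)$ be shared independent uniform elements of $\{1,\dots,K\}$. Put

$$w(a,t)=(n+1)\big(nK\,dist(s_a,t)+\xi(a,t)\big).$$

**Lemma 3** *With probability at least $3/4$, there are a distance optimal assignment $\sigma$ and an integral ordering $d$ for $w$ such that equality holds in (1) only when $t=\sigma(a)$. The values $d(a)$ can be taken in $[0,V^{O(1)}]$.*

PROOF. The sums of $\xi$ over two assignments differ by less than $nK$, so every $w$-optimal assignment is distance optimal. The isolation lemma [16] states that if $N$ elements receive independent uniform weights from $\{1,\dots,K\}$, then any nonempty family of subsets has a unique lightest member with probability at least $1-N/K$. Applied to the distance optimal assignments, it shows that the $w$-optimal assignment $\sigma$ is unique with probability at least $3/4$.

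Every other assignment then costs at least $n+1$ more. Hence $\sigma$ stays optimal if we lower $w(a,t)$ by one for all $t\ne\sigma(a)$. An integral solution of (1) for the lowered costs has the required strictness. Finally,

$$d(b)\le d(\sigma(b))\le d(a)+w(a,\sigma(b))$$

for all agents $a,b$. After a shift, all $d(a)$ lie in $[0,\max w]$. □

Let $S$ be a shared uniformly random set of $k=\lceil n/\log V\rceil$ agents, independent of $\xi$.

---
**Algorithm 1** BROADCASTSAMPLEDORDERING

*Planner*

1. Compute $\sigma$ and $d$ as in Lemma 3.
2. Broadcast $s_b$, $d(b)$, and $\sigma(b)$ for every $b\in S$.
3. Broadcast the sequence $rk(1),\dots,rk(n)$. For $a\notin S$, $rk(a)$ is the position of $\sigma(a)$ in the list of line 5. For $a\in S$, $rk(a)=1$.

*Agent $a\notin S$*

4. For every goal $t$, compute $\bar d(t)=\min_{b\in S}[d(b)+w(b,t)]$.
5. List the goals by decreasing $\bar d(t)-w(a,t)$, breaking ties in a fixed order.
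6. Output the goal in position $rk(a)$.
---

If the $w$-optimal assignment is not unique, the planner simply lists the goals of an optimal assignment. One extra bit signals this case.

**Theorem 4** *Algorithm 1 runs in time polynomial in $V$ and always produces a distance optimal assignment. With probability at least $1/2$, its message has at most $n\log\log V+O(n)$ bits.*

PROOF. Correctness is immediate from line 3. Fix $\xi$ for which Lemma 3 succeeds. Line 2 takes $O(k\log V)=O(n)$ bits. Call a pair $(a,t)$ *early* if

$$d(a)+w(a,t)<\bar d(t).$$

Let $a\notin S$. By strictness,

$$\bar d(\sigma(a))>d(\sigma(a))=d(a)+w(a,\sigma(a)).$$

Thus $\sigma(a)$, and every goal $t$ that precedes it in the list of $a$, satisfies $\bar d(t)-w(a,t)>d(a)$. So $rk(a)$ is at most the number of early pairs containing $a$.

Now count early pairs from the side of the goals. Fix $t$ and sort the agents by increasing $d(a)+w(a,t)$. This order does not depend on $S$. If $(a,t)$ is early, then $a$ precedes every member of $S$. The expected number of such agents is $(n-k)/(k+1)<\log V$. Summing over $t$ gives

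$$\mathbb E\sum_{a\notin S}rk(a)\le n\log V .$$

By Markov's inequality, $\sum_a rk(a)\le z:=\lfloor 5n\log V\rfloor$ with probability at least $3/4$. There are $\binom zn\le(ez/n)^n$ sequences of $n$ positive integers with sum at most $z$. The planner sends the sum of the ranks and the lexicographic index of the sequence among those with that sum. This takes $n\log\log V+O(n)$ bits. The index can be computed and decoded in polynomial time, and the remaining steps are shortest path and assignment computations. □

## IV. FORMATIONS OF ARBITRARY DENSITY

If $V\ge n^{1+c}$ for a constant $c>0$, then $\log\log V=\log\Lambda+O(1)$, and Theorem 4 will turn out to be optimal up to $O(n)$ bits. For denser formations, the values of the ordering are too long to send. We can avoid them, at the expense of running time, because every part of an optimal path set is itself optimal.

**Lemma 5** *There is a message of $O(n)$ bits from which each agent $a$ can compute a probability distribution $P_a$ on $X$ such that, for some optimal assignment $\sigma$,*

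$$\prod_a P_a(\sigma(a))\ge(e\Lambda)^{-n}.$$

PROOF. Add to each $dist(u,t)$, for $u$ a vertex and $t\in X$, its own number from $\frac12,\frac14,\frac18,\dots$. Then any vertex set $U$ and any $Y\subseteq X$ of the same size have a unique cheapest matching $M(U,Y)$, and this matching is distance optimal. Every subset of $M(U,Y)$ is the cheapest matching of its own endpoints. Let $\sigma$ be the assignment given by $M(\{s_1,\dots,s_n\},X)$.

Put $k=\lceil n/\Lambda\rceil$. For a set $U$ of $k$ vertices and a set $M'$ of pairs, let $N(U,M')$ count the $k$-subsets $Y\subseteq X$ with $M'\subseteq M(U,Y)$.

Draw distinct agents $a_1,\dots,a_k$ uniformly at random. Let $U$ be the set of their start vertices, and let $M_i=\{(s_{a_j},\sigma(a_j)):j\le i\}$. Then $N(U,M_0)=\binom nk$ and $N(U,M_k)=1$, so

$$\sum_{i=1}^k\log\frac{N(U,M_{i-1})}{N(U,M_i)}=\log\binom nk\le k\log(e\Lambda).$$

For some $i$, the $i$th term has expectation at most $\log(e\Lambda)$. Fix the agents $a_j$, $j\ne i$, so that this remains true when $a_i$ is uniform among the other $n-k+1$ agents.

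The planner sends the set $U'$ of start vertices of the $k-1$ fixed agents and the set of their goals. These two sets determine the matching between them. The planner also marks the pairs that form $M_{i-1}$. The length of the message is at most

$$k\log(eV/k)+O(n)\le k\big(\Lambda+\log(e\Lambda)\big)+O(n)=O(n).$$

A fixed agent now knows its goal and puts all its mass there. Any other agent sets

$$P_a(t)=\frac{N\big(U'\cup\{s_a\},\,M_{i-1}\cup\{(s_a,t)\}\big)}{N\big(U'\cup\{s_a\},\,M_{i-1}\big)} .$$

These numbers sum to one, since each matching counted in the denominator sends $s_a$ to exactly one goal. By the choice of the fixed agents, the average of $-\log P_a(\sigma(a))$ over the other agents is at most $\log(e\Lambda)$. □

**Theorem 6** $B_1(n,V)\le n\log\Lambda+O(n)$.

PROOF. Send the message of Lemma 5. Using shared randomness, the agents simulate independent rounds, in each of which every agent $a$ independently draws a goal from $P_a$. With probability at least $1/2$, one of the first $2(e\Lambda)^n$ rounds produces $\sigma$. The planner announces the number of that round. Now apply Lemma 2. □

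The proof applies unchanged to graphs with integer edge lengths, however large.

## V. LOWER BOUNDS ON GENERAL GRAPHS AND ON GRIDS WITH HOLES

One might hope that the agents could correct a poor broadcast on the way, as they resolve conflicts in [1]. We prove the lower bounds in a model that allows this. In a *range $R$ protocol*, the agents hear the broadcast and then move. Agents within distance $R$ of each other may sense each other, exchange unlimited information, and switch goals. They must reach the goal formation with total travel exactly OPT. Write

$$\Lambda_R=\log\frac{V}{n(R+1)},$$

and assume $\Lambda_R\ge2$. Problem 1 with $\rho=1$ is covered by the arguments below with $R=0$.

A *gadget of order $r$* is a connected graph with goals $t_1,\dots,t_r$ and a non-goal vertex $s(\alpha)$ for each sequence $\alpha$ of fewer than $r$ distinct indices. We require the following for every permutation $\pi$ of $\{1,\dots,r\}$. If agent $j$ starts at $s(\pi(1),\dots,\pi(j-1))$ for $j=1,\dots,r$, then the start vertices are distinct, and $j\mapsto t_{\pi(j)}$ is the only optimal assignment.

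**Lemma 7** *Join gadgets of orders $r_1,\dots,r_p$, with $\sum r_i=n$, in a row by paths of two edges. Subdivide every edge into $R+1$ edges. On the resulting graph, every deterministic range $R$ protocol uses at least $\prod_i r_i!$ different messages.*

PROOF. Choose a permutation for each gadget and place the agents accordingly. Each side of a joining path has as many agents as goals. If a path set crossed it in one direction, it would also cross it in the other, and exchanging tails would shorten the set. Hence the optimal assignment is unique and is given by the chosen permutations.

In a run with total travel OPT, every agent follows a shortest path to its goal under this assignment. Two of these paths cannot share a vertex, since exchanging their tails would give a second optimal assignment. Because of the subdivision, the paths are at distance at least $R+1$ from each other. No agent ever senses another, so its final position depends only on its name, its start vertex, and the message.

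Now take two different choices of permutations. Consider a gadget where they differ, and the first index $j$ at which they differ. Agent $j$ of that gadget has the same start vertex in both formations, but different goals. The two messages must therefore differ. □

The same argument, applied after fixing the random bits, shows that a randomized protocol with success probability $1/2$ saves at most one bit.

For $2\le r\le n$, we can split $n$ into parts between $\lfloor r/2\rfloor$ and $r$. Lemma 7 then gives a lower bound of

$$n\log r-O(n)\ \text{ bits.} \tag{2}$$

**Theorem 8** *Some graph with at most $V$ vertices forces every range $R$ protocol to broadcast $n\log\Lambda_R-O(n)$ bits. In particular,*

$$B_1(n,V)=n\log\Lambda\pm O(n).$$

PROOF. Create a vertex for each nonempty set of goals, adjacent to the goals in that set. Let $s(\alpha)$ be the vertex for the goals whose indices do not occur in $\alpha$. The assignment $j\mapsto t_{\pi(j)}$ gives every agent an adjacent goal. It is the only such assignment, as one sees by considering the agents $r,r-1,\dots,1$ in turn. So this is a gadget, with at most $4^r$ vertices and edges in total.

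The graph of Lemma 7 has at most $n(R+1)4^{r+1}$ vertices. Take $r=\lfloor\Lambda_R/2\rfloor-1$ in (2). If $\Lambda_R$ is bounded, there is nothing to prove. The last claim follows with Theorem 6. □

This gadget is far from planar. The motivating example of [1] is a *grid with holes*, that is, a connected induced subgraph of the square lattice. Such graphs also contain gadgets.

**Lemma 9** *For every $r\ge2$, some grid with holes on $r^{O(r)}$ vertices is a gadget of order $r$.*

PROOF. We first build the gadget in the Euclidean plane. Let $g_1,\dots,g_r$ be the vertices of a regular $r$-gon on the unit circle, so that $\langle g_i,g_l\rangle\le1-8/r^2$ for $i\ne l$. Put $\eta=1/(100r^2)$. For a permutation $\pi$, define

$$x_j=-\sum_{i<j}\eta^i g_{\pi(i)},\qquad z=-\sum_{i\le r}\eta^i g_{\pi(i)} .$$

The point $x_j$ depends only on $\pi(1),\dots,\pi(j-1)$. Moreover,

$$x_j-z=\eta^j(g_{\pi(j)}+\theta_j),\qquad|\theta_j|\le2\eta,$$

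so $x_1,\dots,x_r$ are distinct. All these points lie within $2\eta$ of the origin. On that disc, the gradient of $y\mapsto|y-g_l|$ is within $4\eta$ of $-g_l$. Integrating from $z$ to $x_j$ gives

$$\Big|\,|x_j-g_l|-|z-g_l|+\eta^j\langle g_l,g_{\pi(j)}\rangle\Big|\le7\eta^{j+1}.$$

Therefore $|x_j-g_l|-|z-g_l|$ is smallest at $l=\pi(j)$, by a margin of at least

$$\eta^j(8/r^2-14\eta)\ge\eta^{r+1}.$$

The terms $|z-g_l|$ contribute the same total to every assignment. Hence $j\mapsto g_{\pi(j)}$ beats every other assignment by at least $\eta^{r+1}$.

Draw the segments from all possible start points to all the $g_l$, and place a vertex at every endpoint and crossing. This gives a plane graph with edge lengths at most 2, in which the distance from a start point to a goal is the Euclidean one. Split vertices into paths of edges of length zero, preserving planarity, until all degrees are at most 3. The resulting graph has $h=r^{O(r)}$ vertices and edges.

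By [17], a planar graph of this size with degrees at most 4 can be drawn in a grid of area $O(h^2)$, with edges routed along internally disjoint grid paths. Magnify such a drawing by $8q$, for an integer $q$ chosen below. Each route then has length $O(qh^2)$.

On each route, choose one magnified unit segment. Replace its central quarter by a serpentine inside the square of side $2q$ above it, or to its right if the segment is vertical. These squares do not touch each other or any other route. With its turns spaced two cells apart, a serpentine is an induced path and can add any even length up to $q^2$. For an edge of length $\lambda$, add an even length as close as possible to $q^2\lambda/2$.

The distance from a start vertex to a goal is now $q^2/2$ times the Euclidean distance, with error $O(qh^3)$. For $q=\lceil Crh^3\eta^{-r-1}\rceil$ and a large constant $C$, the total error in comparing two assignments is less than the margin $q^2\eta^{r+1}/2$. The graph has $r^{O(r)}$ vertices. □

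**Theorem 10** *Some grid with holes on at most $V$ vertices forces every range $R$ protocol to broadcast*

$$n\log\Lambda_R-n\log\log\Lambda_R-O(n)$$

*bits.*

PROOF. Place the gadgets of Lemma 9 from left to right. Shift them vertically so that a horizontal path of two edges joins a rightmost vertex of each to a leftmost vertex of the next. Magnifying by $R+1$ performs the subdivision. The result is a grid with holes on at most $n(R+1)r^{O(r)}$ vertices. We may thus take $r=\Omega(\Lambda_R/\log\Lambda_R)$ in (2). □

## VI. APPROXIMATELY OPTIMAL FORMATIONS

We return to Problem 1, in which the agents do not communicate with each other, and allow $\rho>1$. The basic observation is that it is enough for each agent to know a suitable vertex from a short public list.

**Lemma 11** *Let $A'\subseteq A$ and $X'\subseteq X$ have the same size, and let $W$ be a set of vertices. Suppose that these sets are known to all, and that each $a\in A'$ knows a vertex $f(a)\in W$. With shared randomness and $O(|A'|+|W|)$ further bits in expectation, the agents can output a bijection $\pi:A'\to X'$ that minimizes $\sum_a dist(f(a),\pi(a))$.*

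PROOF. Send the numbers $h(v)=|f^{-1}(v)|$, $v\in W$, in unary. From them, everyone computes the same optimal transport to $X'$. It gives each $v$ a set $D_v$ of $h(v)$ goals, and any bijections $f^{-1}(v)\to D_v$ will do.

Each agent reads from the shared randomness its own sequence of uniform elements of $D_{f(a)}$. In order of names, the planner announces the position of the first element that is not yet taken. A prefix code spends at most $2\log x+1$ bits on position $x$. When $i$ of $h$ goals are free, the expected position is $h/i$. The bound follows from Jensen's inequality and $\sum_{i\le h}\log(h/i)\le h\log e$. □

**Corollary 12** $B_3(n,V)=O(n)$. *On trees, $O(n)$ bits suffice even for $\rho=1$.*

PROOF. Let $\sigma$ be optimal and let $c_a=dist(s_a,\sigma(a))$. Take $f(a)$ to be a goal nearest to $s_a$. Then

$$dist(s_a,f(a))+dist(f(a),\sigma(a))\le3c_a,$$

so Lemma 11 gives ratio 3.

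On a tree, let $W$ consist of the goals and the branching vertices of the subtree that they span. Then $|W|\le2n$, and each component of $G-W$ has at most two neighbors in $W$. One bit tells agent $a$ the first vertex $f(a)\in W$ on its optimal path, and Lemma 11 gives cost OPT.

In both cases, Markov's inequality and Lemma 2 finish the proof. □

**Theorem 13** *For fixed $1<\rho<3$ and sufficiently large $\Lambda$,*

$$B_\rho(n,V)\le\tfrac{3-\rho}{2}\,n\log\log\Lambda+O(n\log\log\log\Lambda).$$

PROOF. Let $\sigma$ and $P_a$ be as in Lemma 5. Put

$$c_a=dist(s_a,\sigma(a)),\qquad\bar c=\mathrm{OPT}/n,\qquad\varepsilon=1/\log\log\Lambda,\qquad\delta=(3-\rho+\varepsilon)/2 .$$

Let $A'$ consist of the $m=\lceil\delta n\rceil$ agents with the largest $c_a$. We will assign them to $\sigma(A')$ at an extra cost of at most $\varepsilon\,\mathrm{OPT}$. The other agents account for at most $(1-\delta)\mathrm{OPT}$ under $\sigma$. We assign them to the remaining goals with ratio 3, as in Corollary 12. The total cost is then at most

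$$\big(1+\varepsilon+2(1-\delta)\big)\mathrm{OPT}=\rho\,\mathrm{OPT}.$$

*Shortlists.* For $a\in A'$, let $j(a)$ be the least integer $j\ge0$ with $c_a\le2^j\bar c$. Let $\nu(a)$ be the least integer $\nu\ge1$ with $P_a(\sigma(a))\ge(e\Lambda)^{-\nu}$. Then $\sum j(a)\le n$ and $\sum\nu(a)\le2n$. Write $A_j=\{a\in A':j(a)=j\}$ and $X_j=\sigma(A_j)$.

With $O(n)$ bits, the planner sends the message of Lemma 5, the number OPT, the sets $A_j$ and $X_j$, and the numbers $\nu(a)$. Agent $a\in A_j$ forms the shortlist

$$C_a=\{t\in X_j:\ P_a(t)\ge(e\Lambda)^{-\nu(a)},\ dist(s_a,t)\le2^j\bar c\}.$$

It contains $\sigma(a)$ and has diameter at most $2^{j+1}\bar c$. Also, $\sum_a\log|C_a|\le2n\log(e\Lambda)$.

*A perturbed ordering.* Let $\zeta(a,t)$ be shared independent nonnegative integers with $\Pr[\zeta\ge i]=2^{-i}$. The expected maximum of $\zeta(a,\cdot)$ on $C_a$ is at most $\log|C_a|+2$. So, with probability at least $7/8$, these maxima sum to at most $56n\log\Lambda$. Put

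$$J=\lceil\varepsilon^{-1}\log\Lambda\rceil,\qquad\tau=\bar c/(56J).$$

For each $j$, the planner chooses goals $f(a)\in C_a$ and a bijection $\pi:A_j\to X_j$ that minimize

$$\sum_{a\in A_j}\big[dist(s_a,f(a))-\tau\zeta(a,f(a))+dist(f(a),\pi(a))\big].$$

Comparison with $f=\pi=\sigma$ gives, on the event above,

$$\sum_{a\in A'}\big[dist(s_a,f(a))+dist(f(a),\pi(a))\big]\le\sum_{a\in A'}c_a+\varepsilon\,\mathrm{OPT}.$$

By Lemma 11, it remains to tell each agent $f(a)$.

The minimization is an assignment problem with costs

$$c(a,t')=\min_{t\in C_a}\big[dist(s_a,t)-\tau\zeta(a,t)+dist(t,t')\big].$$

Let $d$ be an ordering for it. Since $d(t')=\min_a[d(a)+c(a,t')]$, the function $d$ is 1-Lipschitz on $X_j$. For $t\in C_a$, (1) gives

$$d(t)-dist(s_a,t)+\tau\zeta(a,t)\le d(a). \tag{3}$$

Equality holds at $t=f(a)$, because $d(f(a))\ge d(\pi(a))-dist(f(a),\pi(a))$ and (1) is tight at $\pi(a)$. Thus $f(a)$ maximizes the left side of (3) on $C_a$.

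*Rounding.* The planner sends a table containing $\lfloor d(t)/\tau\rfloor\bmod 2^{j+9}J$ for each $j$ and each $t\in X_j$. There are at most $2^b$ possible tables, where $b=m\log J+10n$.

On $C_a$, the integers $\lfloor d(t)/\tau\rfloor$ differ by at most $112\cdot2^jJ+1$, which is less than half the modulus. Agent $a$ recovers them up to a common constant by taking the residues of least absolute value relative to the first goal of $C_a$. Up to that constant, it computes the integer scores

$$y(t)=\lfloor d(t)/\tau\rfloor-\lfloor dist(s_a,t)/\tau\rfloor+\zeta(a,t).$$

Each score differs by less than one from the left side of (3) divided by $\tau$. Hence $y(f(a))\ge\max y-1$. Let $Z_a$ count the goals of $C_a$ with score at least $\max y-1$.

*Few ties.* Fix any table, independently of $\zeta$, and let the agents run this procedure on it. We claim that

$$\Pr[Z_a>i]\le(3/4)^i.$$

Sort $C_a$ by decreasing score, breaking ties in a fixed order. Condition on the goal in position $i+1$, on its score $y$, and on the set of goals ahead of it. The $i$ scores ahead of it remain independent. By memorylessness, each is at least $y+2$ with probability at least $1/4$. If $Z_a>i$, none of them is. This proves the claim.

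It follows that $\mathbb E(8/7)^{Z_a}\le2$. The $Z_a$ are independent, and $(7/8)^6<1/2$. By Markov's inequality and a union bound over the $2^b$ tables, with probability at least $7/8$ every table has

$$\sum_aZ_a\le z:=\lceil6(b+n+3)\rceil .$$

In particular, this holds for the table actually sent. The planner now sends the position of each $f(a)$ among its $Z_a$ candidates. This takes at most $n\log(ez/n)=n\log\log J+O(n)$ bits.

With probability at least $7/8$, all uses of Lemma 11 together take $O(n)$ bits. We thus have a random scheme with $m\log J+n\log\log J+O(n)$ bits. Substituting $m$ and $J$ and applying Lemma 2 proves the theorem. □

The constant $(3-\rho)/2$ cannot be improved.

**Theorem 14** *For fixed $1<\rho<3$ and sufficiently large $\Lambda$,*

$$B_\rho(n,V)\ge\tfrac{3-\rho}{2}\,n\log\log\Lambda-O(n).$$

PROOF. Let $r=\lfloor\Lambda\rfloor-1$. Divide the agents and goals into blocks, each having equally many of both, with sizes between $\lfloor r/2\rfloor$ and $r$. For each agent and each nonempty set $U$ of goals of its block, create a vertex adjacent to $U$. Join consecutive blocks by paths of two edges between goals. The graph has at most $n2^{r+1}\le V$ vertices. It is bipartite with all goals on one side, so a start vertex is at distance 1 or at least 3 from any goal.

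Let $L=\lfloor\frac1{20}\log\lfloor r/2\rfloor\rfloor$. Independently in each block, of size $m$ say, generate a formation as follows. Give each goal $t$ an independent uniform level $\lambda(t)\in\{1,\dots,L\}$. Put

$$p_i=2^im^{-0.95}\le m^{-0.9}\qquad(1\le i\le L).$$

Each agent $a$ includes each goal $t$ in a set $U_a$ independently with probability $p_{\lambda(t)}$, and starts at its vertex for $U_a$.

A random bipartite graph with $m$ vertices per side and edge probability at least $2\ln m/m$ has a perfect matching with probability tending to one [18]. So, with probability at least $2^{-n}$, every block has a perfect matching. In that event no $U_a$ is empty and $\mathrm{OPT}=n$.

Fix a message. The output of agent $a$ is then a function $F_a(U_a)$, which we define arbitrarily on the empty set. Call $t$ *hit* if $F_a(U_a)=t\in U_a$ for some $a$. Let $H$ be the number of hit goals in one block. We claim that

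$$\mathbb E\,L^H\le33^m. \tag{4}$$

Condition on $\lambda$, and put $\mu(t)=\sum_a\Pr[F_a(U_a)=t\in U_a]$. Then $\sum_t\mu(t)\le m$. Distinct goals are hit by distinct agents, and the agents are independent. So all goals of a set $T$ are hit with probability at most $\prod_{t\in T}\mu(t)$. With $\phi(x)=xe^{-x}$, this gives

$$\mathbb E[L^H\mid\lambda]\le\prod_t\big(1+L\mu(t)\big)\le e^m\prod_t\big(1+L\phi(\mu(t))\big). \tag{5}$$

We have $\mu(t)=m\,p_{\lambda(t)}\,g(t)$, where $g(t)$ is the probability that $F_a(U_a\cup\{t\})=t$ for a uniformly random agent $a$ of the block. The function $g$ depends on $\lambda$, but it has a short approximate description. Draw $\lceil\sqrt m\rceil$ independent pairs $(a,U_a)$, and let $\hat g$ be the resulting empirical estimate of $g$. For large $m$, the Hoeffding and Chernoff bounds show that with positive probability

$$|\hat g(t)-g(t)|\le\frac1{Lm^{0.1}}\quad\text{for all }t,$$

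and all the sampled sets have at most $2m^{0.1}$ elements. The number of samples of this size is at most

$$\big(m(m+1)^{2m^{0.1}}\big)^{\lceil\sqrt m\rceil}\le2^m .$$

Hence there is a family $\mathcal G$ of at most $2^m$ functions, depending only on the $F_a$, with the following property. For every $\lambda$, some $\hat g\in\mathcal G$ satisfies $|\mu(t)-mp_{\lambda(t)}\hat g(t)|\le1/L$ for all $t$.

The function $\phi$ is 1-Lipschitz on $[0,\infty)$, and the levels are independent. Averaging (5) over $\lambda$ therefore gives

$$\mathbb E\,L^H\le e^m\sum_{\hat g\in\mathcal G}\ \prod_t\Big(2+\sum_{i=1}^L\phi\big(mp_i\hat g(t)\big)\Big).$$

The arguments of $\phi$ double with $i$, and $\phi(x)\le\min(x,1/x)$. So each inner sum is at most 4, and $\mathbb E\,L^H\le(12e)^m$. This proves (4).

Let $\delta=(3-\rho)/2$. The blocks are independent, so by (4) a fixed message hits at least $\delta n$ goals with probability at most $33^nL^{-\delta n}$. When $\mathrm{OPT}=n$, an assignment of cost at most $\rho n$ gives at least $\delta n$ agents an adjacent goal. A scheme with $B$ bits therefore satisfies

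$$2^{-n}\le2^B\,33^n\,L^{-\delta n}.$$

Since $\log L=\log\log\Lambda-O(1)$, the theorem follows. □

## VII. CONCLUSION AND FUTURE WORK

We have measured the global information that a distance optimal formation requires. Table I collects the worst case costs for Problem 1.

TABLE I. Broadcast bits per agent, for $4n\le V\le2^n$ and $\Lambda=\log(V/n)$. The $o(1)$ terms refer to $\Lambda\to\infty$.

| Graphs | Ratio | Bits per agent |
|---|---|---|
| All | 1 | $\log\Lambda\pm O(1)$ |
| Grids with holes | 1 | $(1+o(1))\log\Lambda$ |
| Trees | 1 | $O(1)$ |
| All | fixed $\rho\in(1,3)$ | $(\frac{3-\rho}{2}+o(1))\log\log\Lambda$ |
| All | 3 | $O(1)$ |

Three questions remain open. First, the scheme of Theorem 6 is not efficient, and we do not know whether its bound can be reached in polynomial time when $V=n^{1+o(1)}$. Second, our planar gadget relies on holes, and we do not know whether $O(n)$ bits suffice on a full rectangular grid. Third, Theorem 14 does not allow communication among the moving agents. Such communication leaves the leading term of the exact cost unchanged, but it might lower the threshold 3.
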